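# A short proof of the subdifferential formula for functions of eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula of Lewis expresses the regular, approximate and horizon subgradients of a function of the eigenvalues of a real symmetric matrix through those of the underlying permutation-invariant function. I give a short proof, valid for arbitrary extended-real-valued functions. It uses only the compactness of the orthogonal group and the simultaneous diagonalization of commuting matrices. For locally Lipschitz functions, the Clarke version follows by applying the regular version to a support function.

**Key words.** eigenvalue optimization – spectral function – approximate subdifferential – horizon subgradient – Clarke subgradient – nearest point

## 1. Introduction

Optimality conditions for eigenvalue problems require subgradients, and one formula supplies most of them. The formula is easy to state, but its known proofs pass through a good deal of perturbation theory or variational analysis. The purpose of this paper is to derive it directly from the definitions.

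Let $S(n)$ be the space of $n\times n$ real symmetric matrices, and let $\lambda(X)\in\mathbf R^n$ consist of the eigenvalues of $X\in S(n)$, repeated by multiplicity, in nonincreasing order. Lewis [6, Thm 6] proved that every permutation-invariant function $f:\mathbf R^n\to[-\infty,+\infty]$ satisfies

$$\partial(f\circ\lambda)(X)=\{U^T(\operatorname{Diag}y)U:\ U\text{ orthogonal},\ U^T(\operatorname{Diag}\lambda(X))U=X,\ y\in\partial f(\lambda(X))\},$$

where $\partial$ may be the regular, the approximate or the horizon subdifferential. I prove this result in the same generality (Theorem 1).

The hard step is to lift a regular subgradient of $f$ to one of $f\circ\lambda$. Lewis does so through a majorization theorem for the directional derivatives of $\lambda$, and Lourenço and Takeda [7] extend that route to Euclidean Jordan algebras. Bùi, Bùi and Clason [1] work in a general framework with the trace inequality as an axiom, and reach the formula through normal cones to spectral sets and epigraphs.

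The simplest earlier proof I know, and the closest to mine, is due to Drusvyatskiy and Paquette [2, Thm 4.2]. It assumes that $f$ is lower semicontinuous. After a reduction to functions bounded below, it combines four results:

- the von Neumann–Theobald trace inequality, with its equality case [10, 11];
- a characterization of regular and proximal subgradients by the behaviour of the Moreau envelope along a ray;
- formulae for the Moreau envelope and the proximal map of $f\circ\lambda$;
- the approximation of general subgradients by proximal ones [9, Cor 8.47].

The proof below needs neither the assumption, nor the reduction, nor the last three results. Of the first it needs only an unordered form of the inequality, which I prove in a few lines.

The idea is as follows. Suppose $X=\operatorname{Diag}x$ and $Y=\operatorname{Diag}y$, and perturb $X$ by a small matrix $Z$. Among the matrices with the same eigenvalues as $X+Z$, one of those nearest to $X+tY$ is diagonal, say $\operatorname{Diag}(x+z)$. For $t=\|Z\|/\epsilon$, expanding a square gives

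$$\langle y,z\rangle-\epsilon\|z\|\ \ge\ \langle Y,Z\rangle-\epsilon\|Z\| .$$

Hence the subgradient inequality for $f$ at the increment $z$ implies the one for $f\circ\lambda$ at the increment $Z$.

The shifted point $x+ty$, and this scaling of $t$, appear in the proof of [2, Lemma 2.1], and I owe them to that paper. The saving comes from minimizing distance over a single compact orbit, where [2] minimizes the function plus a quadratic over the whole space. The construction of $z$ then does not involve $f$ at all. Moreover, one first-order condition on orbits yields both inclusions in the formula.

The complete proof occupies §§3–5. In §6 I deduce the Clarke formula for locally Lipschitz functions, one inclusion of which [2, Remark 4.3] leaves to the separate argument of [6, §§7–8].

## 2. Subgradients and eigenvalue functions

The definitions are those of [6] and [9]. Let $h$ be an extended-real-valued function on a Euclidean space, finite at $x$. A vector $y$ is a *regular subgradient* of $h$ at $x$ if, for each $\epsilon>0$, all sufficiently small $z$ satisfy

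$$h(x+z)\ge h(x)+\langle y,z\rangle-\epsilon\|z\|. \tag{1}$$

These vectors form a convex set $\hat\partial h(x)$.

Now consider sequences satisfying

$$x^r\to x,\qquad h(x^r)\to h(x),\qquad y^r\in\hat\partial h(x^r),\qquad t_ry^r\to y. \tag{2}$$

The *approximate subdifferential* $\partial h(x)$ is the set of limits $y$ obtainable with every $t_r=1$. The *horizon subdifferential* $\partial^\infty h(x)$ is the set of those obtainable with $t_r\downarrow0$. When $h(x)$ is infinite, the convention is $\hat\partial h(x)=\partial h(x)=\emptyset$ and $\partial^\infty h(x)=\{0\}$.

The space $S(n)$ carries the inner product $\langle X,Y\rangle=\operatorname{tr}XY$ and the associated norm. The orthogonal group $O(n)$ acts on it by $U.X=U^TXU$. Each orbit $O(n).X$ is compact, and both $\lambda$ and the norm are constant on it. For $U$ in $O(n)$, the map

$$D_U:\mathbf R^n\to S(n),\qquad D_Ux=U.\operatorname{Diag}x,$$

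is linear and preserves inner products.

An *eigenvalue list* of $X$ is any rearrangement of $\lambda(X)$. For example, $x$ is an eigenvalue list of $D_Ux$. Throughout, $f:\mathbf R^n\to[-\infty,+\infty]$ is permutation-invariant and $F=f\circ\lambda$. Thus

$$F(X)=f(x)\quad\text{for every eigenvalue list }x\text{ of }X. \tag{3}$$

I quote one fact from linear algebra: commuting symmetric matrices have a common orthonormal basis of eigenvectors [4]. Such a basis can be ordered at will. So if $A$ and $B$ in $S(n)$ commute, and $a$ is any eigenvalue list of $A$, then

$$A=D_Ua\quad\text{and}\quad B=D_Ub\qquad\text{for some }U\in O(n)\text{ and }b\in\mathbf R^n. \tag{4}$$

## 3. Nearest points on orbits

Both lemmas in this section are known, and I prove them in full. The first is the computation behind [6, Thm 1], and is a form of the commutation principle of [8].

**Lemma 1 (Commutation).** *Let $X$ and $Y$ lie in $S(n)$. Suppose that, for each $\epsilon>0$, all $W$ in $O(n).X$ sufficiently near $X$ satisfy $\langle Y,W-X\rangle\le\epsilon\|W-X\|$. Then $XY=YX$.*

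*Proof.* The matrix $K=XY-YX$ is skew-symmetric, so $e^{sK}$ is orthogonal for real $s$. Apply the hypothesis to

$$W=e^{-sK}Xe^{sK}=X+s(XK-KX)+O(s^2).$$

Dividing by $s$, and letting first $s\downarrow0$ and then $\epsilon\downarrow0$, gives

$$0\ \ge\ \operatorname{tr}\big(Y(XK-KX)\big)=\operatorname{tr}\big((YX-XY)K\big)=\operatorname{tr}K^TK .$$

Hence $K=0$. □

The second lemma is the symmetric case of the Hoffman–Wielandt inequality [3]. Optimizing over an orbit is the method of [11] and [6, Thm 2]. Here the argument is shorter, because I need neither the best ordering nor the case of equality.

**Lemma 2 (Nearest point).** *Given $A$ and $W$ in $S(n)$ and an eigenvalue list $a$ of $A$, some eigenvalue list $w$ of $W$ satisfies $\|w-a\|\le\|W-A\|$.*

*Proof.* Let $V$ be a nearest point to $A$ in the compact orbit $O(n).W$. The norm is constant on this orbit, so $V$ maximizes $\langle A,\cdot\rangle$ there. By Lemma 1, $V$ commutes with $A$. Write $A=D_Ua$ and $V=D_Uw$, using (4). Then $\|w-a\|=\|V-A\|\le\|W-A\|$. □

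## 4. Regular subgradients

Each lemma gives one direction of the correspondence between regular subgradients.

**Proposition 1 (Restriction).** *If $Y\in\hat\partial F(X)$, then $X=D_U\lambda(X)$ and $Y=D_Uy$ for some $U$ in $O(n)$ and $y$ in $\hat\partial f(\lambda(X))$.*

*Proof.* The function $F$ is finite and constant on $O(n).X$, so inequality (1) for $F$ gives the hypothesis of the Commutation Lemma (1). By (4), I can write $X=D_U\lambda(X)$ and $Y=D_Uy$. Since $F\circ D_U=f$, inequality (1) for $F$ at the increment $D_Uz$ is exactly inequality (1) for $f$ at the increment $z$. Hence $y\in\hat\partial f(\lambda(X))$. □

The converse is the key step. The vector $x$ need not be ordered.

**Proposition 2 (Lifting).** *If $y\in\hat\partial f(x)$ and $U\in O(n)$, then $D_Uy\in\hat\partial F(D_Ux)$.*

*Proof.* Put $X=D_Ux$ and $Y=D_Uy$, and fix $\epsilon>0$. Given a nonzero $Z$ in $S(n)$, let $t=\|Z\|/\epsilon$. The vector $x+ty$ is an eigenvalue list of $X+tY$, so the Nearest Point Lemma (2) provides an eigenvalue list $x+z$ of $X+Z$ with

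$$\|z-ty\|\le\|Z-tY\|. \tag{5}$$

Since $\|Y\|=\|y\|$, the triangle inequality gives

$$\|z\|\le\|Z\|+2t\|y\|=(1+2\|y\|/\epsilon)\,\|Z\|, \tag{6}$$

and squaring (5) gives

$$\langle y,z\rangle-\langle Y,Z\rangle\ \ge\ \frac{\|z\|^2-\|Z\|^2}{2t}\ \ge\ \frac{\|Z\|\,(\|z\|-\|Z\|)}{t}\ =\ \epsilon\|z\|-\epsilon\|Z\|. \tag{7}$$

(The second inequality is just $(\|z\|-\|Z\|)^2\ge0$.) When $Z$ is small, so is $z$, by (6). Then (3), (1) and (7) show

$$F(X+Z)=f(x+z)\ \ge\ f(x)+\langle y,z\rangle-\epsilon\|z\|\ \ge\ F(X)+\langle Y,Z\rangle-\epsilon\|Z\|. \qquad\square$$

## 5. The main result

It remains to take limits. The compactness argument is that of [6, Prop 5], except that I keep the eigenvalues ordered along the sequence, so nothing has to be permuted afterwards. Write

$$O(n)^X=\{U\in O(n):D_U\lambda(X)=X\}.$$

**Theorem 1 (Subgradients).** *For any permutation-invariant function $f:\mathbf R^n\to[-\infty,+\infty]$ and any $X$ in $S(n)$,*

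$$\partial(f\circ\lambda)(X)=O(n)^X.\operatorname{Diag}\partial f(\lambda(X)). \tag{8}$$

*The same formula holds with $\hat\partial$ or $\partial^\infty$ in place of $\partial$.*

*Proof.* Put $x=\lambda(X)$. If $f(x)$ is infinite, the three formulae hold by convention, so assume it is finite. The regular formula is Propositions 1 and 2. I treat the other two together, taking $t_r=1$ in the approximate case and $t_r\downarrow0$ in the horizon case.

Suppose $U\in O(n)^X$, and $y$ arises from sequences $x^r$, $y^r$, $t_r$ as in (2), with $h=f$. Then

$$D_Ux^r\to X,\qquad F(D_Ux^r)=f(x^r)\to F(X),\qquad t_rD_Uy^r\to D_Uy,$$

and $D_Uy^r\in\hat\partial F(D_Ux^r)$ by the Lifting Proposition (2). This proves the inclusion ‘$\supset$’.

Conversely, suppose $X_r\to X$, $F(X_r)\to F(X)$, $Y_r\in\hat\partial F(X_r)$ and $t_rY_r\to Y$. The Restriction Proposition (1) gives

$$X_r=D_{U_r}x^r,\qquad Y_r=D_{U_r}y^r,\qquad\text{where }x^r=\lambda(X_r)\text{ and }y^r\in\hat\partial f(x^r).$$

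Pass to a subsequence along which $U_r\to U\in O(n)$. Then

$$\operatorname{Diag}x^r=U_rX_rU_r^T\to UXU^T,\qquad\operatorname{Diag}(t_ry^r)=U_r(t_rY_r)U_r^T\to UYU^T .$$

The second limit shows $t_ry^r\to y$ for some vector $y$ with $Y=D_Uy$. The first shows that $x^r$ converges to a nonincreasing eigenvalue list of $X$, which must be $x$, and that $U\in O(n)^X$. Finally, $f(x^r)=F(X_r)\to f(x)$. Thus (2) holds for $f$, which proves ‘$\subset$’. □

*Note 1.* The argument also gives the formula for *proximal* subgradients, obtained in [2] for lower semicontinuous $f$. These are the vectors $y$ for which there exist $\rho,\delta>0$ with

$$f(x+z)\ge f(x)+\langle y,z\rangle-\rho\|z\|^2\quad\text{whenever }\|z\|\le\delta .$$

They are regular subgradients, and the restriction in Proposition 1 preserves the quadratic inequality. In Proposition 2, use a fixed $t>0$ with $2t\rho\le1$ and $4t\|y\|\le\delta$. For $\|Z\|\le\delta/2$, the first inequalities in (6) and (7) give $\|z\|\le\delta$ and then $F(X+Z)\ge F(X)+\langle Y,Z\rangle-\|Z\|^2/(2t)$.

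## 6. Clarke subgradients

If a function $h$ is Lipschitz around $x$, then $\partial h(x)$ is nonempty and compact [9, Thm 9.13], and its convex hull is the *Clarke subdifferential* $\partial^ch(x)$. The next formula is due to Lewis ([5] and [6, Thm 8]). The only difficulty is to show that its right-hand side is convex. I do this by recognizing that set as a regular subdifferential.

**Theorem 2 (Clarke subgradients).** *If $f$ is permutation-invariant and $F=f\circ\lambda$ is Lipschitz around $X$, then*

$$\partial^cF(X)=O(n)^X.\operatorname{Diag}\partial^cf(\lambda(X)). \tag{9}$$

*Proof.* The function $f=F\circ D_U$ is Lipschitz around $x=\lambda(X)$, as one sees by taking $U$ in $O(n)^X$. Let $C=\partial^cf(x)$, with support function $\sigma(d)=\max_{c\in C}\langle c,d\rangle$. A permutation matrix $P$ fixing $x$ is an isometry preserving both $f$ and $x$, so $PC=C$ and $\sigma\circ P=\sigma$.

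Write $\bar w$ for the nonincreasing rearrangement of a vector $w$, and define a permutation-invariant function

$$g(w)=\sigma(\bar w-x).$$

For $w$ near $x$, the inequality $x_i>x_j$ forces $w_i>w_j$. Hence $\bar w=Pw$ for some $P$ fixing $x$, and

$$g(w)=\sigma(P(w-x))=\sigma(w-x).$$

Consequently $\hat\partial g(x)=\{y:\langle y,\cdot\rangle\le\sigma\}=C$, by positive homogeneity and separation. The regular case of the Subgradients Theorem (1) now gives

$$O(n)^X.\operatorname{Diag}C=\hat\partial(g\circ\lambda)(X),$$

so this set is convex. By (8) it contains $\partial F(X)$. By (8) and the linearity of each $D_U$, it is contained in $\operatorname{conv}\partial F(X)$. It therefore equals $\partial^cF(X)$. □
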